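\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}
\usepackage{algorithm,algpseudocode}

\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\la{\lambda}
\def\eps{\epsilon}
\def\Re{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\B{\mathbb{B}}
\def\one{\mathbf{1}}
\def\tO{\tilde O}
\def\tphi{\tilde\varphi}

\title{The evaluation complexity of Pareto fronts in mixed integer convex black-box optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many function evaluations are needed to approximate, with accuracy $\eps$, the whole Pareto front of a convex nonsmooth black-box problem with continuous variables and $n$ integer variables. The dimensions are fixed, while the ranges of the integer variables may be large. For two objectives we prove that the answer is $\eps^{-(1-2^{-n-1})}$, up to logarithmic factors. Thus each integer variable halves the distance between the exponent and the value $1$ given by a grid of scalarized problems. For $q$ objectives we prove that the distance from the grid exponent $q-1$ is $2^{-n/(q-1)}$, up to factors polynomial in $q$. The upper bounds are achieved by a deterministic derivative-free method which handles nonlinear constraints and never relaxes integrality when it calls the black box. The lower bounds also hold for randomized methods that use derivatives and fractional points.
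\end{abstract}

{\bf AMS} 90C11, 90C29, 90C56, 90C60, 52C07

\section{Introduction}

Simulation-based design often involves conflicting goals, together with variables that count something and cannot take fractional values. A method with {\em a posteriori} articulation of preferences must describe all the available trade-offs, and its cost is measured by the number of simulations. The purpose of this paper is to determine that cost for convex problems of the form
\begin{equation}\label{prob}
\begin{array}{ll}
\min & F(x)=(f_1(x),\dots,f_q(x))^\top\\
s.t. & g(x)\le 0,\\
& x=(z,y)\in X\cap{\cal Z},
\end{array}
\end{equation}
where ${\cal Z}=\Z^n\times\Re^{n_c}$, $X=X_z\times X_c$ is a box, and $X_z$ has integer bounds. Several constraints can be replaced by their maximum $g$. Throughout, $m=q-1\ge1$.

Among derivative-free methods, Direct Multisearch \cite{dms} evolves a list of nondominated points for continuous problems. Liuzzi and Lucidi \cite{LL}, whose work is our starting point, extend the list-based approach to mixed integer nonsmooth problems by means of primitive directions and an exact penalty. They do not assume convexity. Their analysis concerns the stationarity of limit points, and it leaves open when the list describes the entire front.

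For convex problems without integer variables, the front is a convex surface. It can be reconstructed from $O(\eps^{-m/2})$ scalarized problems, rather than from the $O(\eps^{-m})$ problems of a grid in the objective space; see \cite{Rote,Dudley,Lammel} and, for grids, \cite{PY}. Integer variables destroy the convexity of the front, which becomes a patchwork of convex pieces, one for each efficient integer assignment. Eichfelder and Warnow \cite{EW} enclose the front patch by patch. For two objectives, Diessel \cite{Diessel} bounds the number of subproblems in terms of the number of patches needed for a given hypervolume accuracy. The number of patches, however, grows with the integer ranges. We know of no earlier bound that has an exponent smaller than $m$ and depends only logarithmically on these ranges.

As for single objective problems, their oracle complexity is studied in \cite{BJKM,Kerger}, and methods that evaluate only integer points are given in \cite{LLPW,VGZC}. In fixed dimension, the dependence on $1/\eps$ is logarithmic with or without integer variables.

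We show that, for Pareto fronts, integrality changes the exponent of $1/\eps$. Write $n=\alpha m+\beta$ with integers $\alpha\ge 0$ and $0\le\beta<m$, and set
\begin{equation}\label{delta}
\delta=(2m-\beta)\,2^{-\alpha-2}.
\end{equation}
This number is decreasing in $n$, and it is halved whenever $m$ integer variables are added. Up to logarithmic factors, and with $n_c\ge m$ in the lower bounds, our results are the following (Theorems \ref{th:lower} and \ref{th:upper}).
\begin{enumerate}
\item[-] For $q=2$, the worst-case number of evaluations is
\[
\eps^{-(1-2^{-n-1})},\qquad\mbox{that is,}\quad \eps^{-1/2},\ \eps^{-3/4},\ \eps^{-7/8},\dots\quad\mbox{for } n=0,1,2,\dots
\]
\item[-] For $q\ge3$, it lies between $\eps^{-(m-\delta)}$ and $\eps^{-(m-\delta/(3m^2))}$.
\end{enumerate}
In particular, a front that takes $\eps^{-m}$ points to list, possibly all with different integer parts, can always be certified with polynomially fewer evaluations. Most listed points are never evaluated, and their objective values are bounded by convexity.

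Several ingredients are classical. Splitting a thin convex set into lattice hyperplanes is due to Lenstra \cite{Lenstra}, and Kannan \cite{Kannan} applied it to parametric families. Secant lower bounds are used in \cite{LLPW}. The sets $M_s$ below are Macbeath regions of an epigraph, projected on the domain; see \cite{BL,AFM} for their packing theory. What is new is the reuse of evaluations among parallel lattice subspaces, and its analysis. We bound the number of calls in $n+1$ different ways, and the unknown lattice geometry of the problem cancels from a weighted geometric mean of these bounds.

\subsection{Notations and preliminary material}

We write $u\leqq v$ for componentwise inequality, $\one$ for the vector of ones, $Co(T)$ for the convex hull of $T$, and $\B$ for the Euclidean unit ball. Symmetric means symmetric about the origin.

\begin{ass}\label{ass}
Numbers $N,L\ge1$ are known such that $X\subseteq[-N,N]^{n+n_c}$ and, on $X$, the functions $f_i$ and $g$ are convex and $L$-Lipschitz, with $0\le f_i\le1$ and $|g|\le L$.
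\end{ass}

An evaluation returns the exact values $F(x)$ and $g(x)$. Only evaluations are counted. For $\eps\in(0,1)$ let $P=4NL/\eps$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $n,n_c,q$, and $\tO(\cdot)$ also hides a factor $(\log P)^{O(1)}$.

\begin{definition}[$\eps$-front]
An $\eps$-front of problem (\ref{prob}) is a finite list of pairs $(x,u)\in(X\cap{\cal Z})\times\Re^q$ such that
\begin{itemize}
\item[(i)] every pair satisfies $F(x)\leqq u$ and $g(x)\le\eps$;
\item[(ii)] for every feasible $x'$, some pair satisfies $u\leqq F(x')+\eps\one$.
\end{itemize}
\end{definition}

Once pairs with dominated $u$ are removed, no feasible point improves on a listed point by more than $\eps$ in all objectives. A smaller feasibility tolerance is obtained by rescaling $g$, which only changes $L$.

A {\em flat} is a set $A=z+W$, where $z\in\Z^n$ and the subspace $W$ is spanned by integer vectors. For a compact set $B\ne\emptyset$ in a translate of $W$ and a linear form $a$ on $W$, let $w_a(B)=\max_{z,z'\in B}a(z-z')$. The {\em lattice width} $w(B)$ is the infimum of $w_a(B)$ over the nonzero forms that are integer on $W\cap\Z^n$. It is $+\infty$ if $W=\{0\}$. The same definition applies to any lattice.

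\begin{proposition}[Flatness theorem, see \cite{KL}]\label{flat}
An integer $\omega=O(1)$ exists such that, for every lattice of dimension at most $n+m$, every compact convex set of lattice width at least $\omega$ in the affine hull of the lattice contains a lattice point.
\end{proposition}

\begin{proposition}[\cite{VGZC}]\label{convic}
Let a total preorder $\preceq$ on the integer points of a ball of radius $R\ge 4$, in fixed dimension, be given by a comparison oracle. Suppose that $x^0\preceq x$ whenever $x^1,\dots,x^k\preceq x^0$ and $x=x^0+\sum_ic_i(x^0-x^i)$ with $c_i\ge0$. Then a least point can be found deterministically with $(\log R)^{O(1)}$ comparisons.
\end{proposition}

We apply this to {\em convex integer programs}: minimize a convex function over the integer points of a known closed convex set, subject to one convex inequality. As in \cite{Chirkov}, order the points lexicographically by their distance from the known set, the violation of the inequality, and the objective. Outside the known set, the last two are taken to be zero and are not evaluated. The hypothesis holds because $x^0$ is a convex combination of $x,x^1,\dots,x^k$ with a positive weight on $x$.

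\begin{lemma}\label{span}
Let $Y\subset\Re^d$ be finite and $y_0\in Y$. With $O(d^2)$ linear optimizations over $Y$ one finds $v_1,\dots,v_k\in Y-y_0$, $k\le d$, such that each vector of $Y-y_0$ equals $\sum_ic_iv_i$ with $\sum_i|c_i|\le2^d$.
\end{lemma}
{\bf Proof}. This is the usual greedy construction. Given $v_1,\dots,v_{i-1}$, test a basis of the forms that vanish on them. If one of these, $a_i$, does not vanish on $Y-y_0$, let $v_i$ maximize $|a_i|$ there; otherwise stop. Applying $a_i$ to $\sum_jc_jv_j$ gives $|c_i|\le1+\sum_{j>i}|c_j|$, and the bound follows. $\hfill\Box$
\par\medskip

A bounded symmetric convex set is covered by $O(1)$ translates of any fixed positive multiple of itself. We use two consequences.
\begin{itemize}
\item[(C1)] For fixed $c>0$, a bounded set $T$ can be partitioned into $O(1)$ parts $T'$ with $T'-T'\subseteq c\,Co(T-T)$.
\item[(C2)] For fixed $c>0$, a lattice $\Lambda$ and a bounded symmetric convex set $D$, every translate of $cD$ contains $O(|D\cap\Lambda|)$ points of $\Lambda$.
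\end{itemize}

\section{The bound constrained case: a lower bound}

We begin with the lower bound, which needs no nonlinear constraints and shows where the exponent comes from.

\begin{theorem}\label{th:lower}
Let $n_c\ge m$, $N\ge\eps^{-1/2}$, and let $\eps$ be sufficiently small. Consider a randomized method that returns an $\eps$-front with probability at least $2/3$ on every bound constrained problem satisfying Assumption \ref{ass}. On some such problem its expected number of evaluations is $\Omega(\eps^{-(m-\delta)})$. This holds even if the method may query any point of $X$ and also receives the subdifferentials there.
\end{theorem}
{\bf Proof}. Form $m$ blocks of variables. Block $j$ contains one continuous variable $x_{j0}$ and integer variables $x_{j1},\dots,x_{jn_j}$, where $n_j\in\{\alpha,\alpha+1\}$ and $\sum_jn_j=n$. Then $\sum_j2^{-n_j-1}=\delta$. Any further continuous variables play no role and are omitted. For a large number $R$, put
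\[
b_{j0}=\lfloor R^{2^{-n_j}}\rfloor,\qquad b_{jk}=12\,b_{j,k-1}^2,\qquad \ell_j(x)=4\sum_kb_{jk}x_{jk},
\]
and let $X$ be given by $|x_{jk}|\le b_{jk}$. We have $b_{jk}=\Theta(R^{2^{k-n_j}})$. Hence the set $T$ of points of $X$ with all coordinates integer has $\Theta(R^{2(m-\delta)})$ elements. Define
\[
f_j(x)=\|x\|^2+m^2\ell_j(x)\quad(j\le m),\qquad f_q(x)=\|x\|^2-m^2\sum_j\ell_j(x).
\]

Take $\bar x\in T$, $x\in X\cap{\cal Z}$ and $v=x-\bar x$. We claim that $|\ell_j(v)|\ge2\sum_kb_{jk}|v_{jk}|$. This is clear if $v_{jk}=0$ for all $k\ge1$. Otherwise let $k\ge1$ be the last index with $v_{jk}\ne0$. Then $|v_{jk}|\ge1$, and
\[
|\ell_j(v)|-2\sum_ib_{ji}|v_{ji}|\ge2b_{jk}-12\sum_{i<k}b_{ji}^2\ge2b_{jk}-24b_{j,k-1}^2=0.
\]
The linear parts of the $q$ objectives add up to zero. At $v$, the largest of them is therefore at least $m\max_j|\ell_j(v)|\ge\sum_j|\ell_j(v)|\ge2|\bar x^\top v|$. Thus
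\begin{equation}\label{growth}
\max_i\,\big(f_i(x)-f_i(\bar x)\big)\ge\|x-\bar x\|^2.
\end{equation}

Obtain $F^{\bar x}$ by adding $\max\{0,1/9-\|x-\bar x\|^2\}$ to every objective. This replaces $\|x\|^2$ by its maximum with an affine function, so convexity is preserved. By (\ref{growth}),
\begin{equation}\label{bump}
\max_i\,\big(f^{\bar x}_i(x)-f_i(\bar x)\big)\ge1/9\qquad\mbox{for all } x\in X\cap{\cal Z}.
\end{equation}
All these functions are $O(R^2)$ in absolute value and $O(R)$-Lipschitz. Rescale their values to $[0,1]$ by one affine map, and let $R$ be a small enough multiple of $\eps^{-1/2}$. Then Assumption \ref{ass} holds, and the gap in (\ref{bump}) becomes larger than $\eps$.

An $\eps$-front for $F$ contains a pair with $u\leqq F(\bar x)+\eps\one$, and this pair violates (i) for $F^{\bar x}$. With the same random choices, the runs on $F$ and on $F^{\bar x}$ coincide unless a query falls in $\bar x+\frac13\B$. So the run on $F$ queries this ball with probability at least $1/3$. The balls are disjoint, and the expected number of evaluations is at least $|T|/3$. $\hfill\Box$
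\par\medskip

For many objectives this construction is not the hardest one. Let $n=2(m-1)$ and $z\in\{0,\dots,R-1\}^n$. Take $f_j=Rz_{2j-1}+z_{2j}$ for $j<m$, $f_m=-\sum_{j<m}f_j$ and $f_q=\|z\|^2$. Any change of $z$ increases one of $f_1,\dots,f_m$ by at least one. Perturbing $f_q$ as above gives the lower bound $\Omega(R^n)=\Omega(\eps^{-(m-1)})$, whereas $\delta=(m+2)/8$. Hence, in an upper bound valid for all $q$, the number $\delta$ must be divided by a factor that grows with $q$.

\section{The penalty approach}

We now reduce problem (\ref{prob}) to a parametric problem without constraints on $z$. Following \cite{LL}, we add the same penalty to every objective:
\[
Z_i(x)=f_i(x)+\frac2\eps\max\{0,g(x)\}.
\]
Extend $Z_i$ to $\Re^n\times X_c$ by infimal convolution with a multiple of the norm. The extension is convex, nonnegative and $P^{O(1)}$-Lipschitz. Then take its maximum with $\Gamma\,(2\,{\rm dist}(z,X_z)-1)$, and call the result $Z_i$ again. The values on $X$ are unchanged. If $\Gamma=P^{O(1)}$ is large enough, the second term is the larger one, and exceeds $2$, at every integer $z\notin X_z$. So computing $Z_i$ at a point with integer $z$ takes at most one evaluation, made in $X\cap{\cal Z}$.

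Let $K$ be the power of two in $[34/\eps,68/\eps)$. For $t\in\Re^m$ consider the scalarization, of Pascoletti--Serafini type,
\[
\Phi(x,t)=\max\Big\{\tfrac K2Z_q(x),\ \max_{i\le m}\big(\tfrac K2(Z_i(x)+1)-t_i\big)\Big\},
\]
and put
\[
\varphi(z,t)=\min_{y\in X_c}\Phi((z,y),t),\qquad V(t)=\min_{z\in\Z^n}\varphi(z,t).
\]
The functions $\Phi$ and $\varphi$ are jointly convex, nonnegative and $P^{O(1)}$-Lipschitz, and they grow linearly in $\|z\|$. They and $V$ are $1$-Lipschitz in $t$ for the maximum norm, which is the norm we use for $t$.

\begin{proposition}\label{reduce}
Suppose that, for every $t\in\{0,\dots,K-1\}^m$, we know $x\in\Z^n\times X_c$ and $h$ with $\Phi(x,t)\le h\le V(t)+16$. Then an $\eps$-front is obtained without further evaluations.
\end{proposition}
{\bf Proof}. Set $u_q=2h/K$ and $u_i=2(h+t_i)/K-1$ for $i\le m$, so that $Z_i(x)\le u_i$ for all $i$. Keep the pairs with $u_q\le2$. They have $x\in X$ and $g(x)\le\eps$, so (i) holds. Given a feasible $x'$, let $t'_i=\frac K2(f_i(x')-f_q(x')+1)\in[0,K]$. Then $\Phi(x',t')=\frac K2f_q(x')$. Choose a grid point $t$ with $t\leqq t'\leqq t+\one$. For this $t$ we have $h\le\frac K2f_q(x')+17$, whence $u_i\le f_i(x')+34/K$ for all $i$. This pair is kept, and (ii) holds. $\hfill\Box$
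\par\medskip

Let $\tphi$ be defined like $\varphi$, with $y$ restricted to a regular grid in $X_c$. A grid of $P^{O(1)}$ points ensures $\varphi\le\tphi\le\varphi+1$. If the grid indices are treated as integer variables, the problems involving $\tphi$ below become convex integer programs.

\section{The algorithm}

The method bisects the cube $[0,K]^m$ into windows. For each window it keeps $O(1)$ flats that contain all the minimizers defining $V$. If a flat has a wide sublevel set, its integer and continuous minima are close. If not, the flat is split into hyperplanes. Evaluations are saved by reusing the data of one flat for parallel flats in other windows.

For a subspace $W$ spanned by integer vectors, let $E_W=(\Re^n/W)\times\Re^m$, and let $\Lambda_W$ be the image of $\Z^n\times\Z^m$ in $E_W$. A point of $E_W$ is a pair $p=(A,t)$, where $A$ is a translate of $W$. Define
\begin{eqnarray*}
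\psi(p)&=&\min_{z\in A}\varphi(z,t),\\
B(p,s)&=&\{z\in A:\ \varphi(z,t)\le\psi(p)+s\},\\
M_s(p)&=&\{v\in E_W:\ \psi(p+v)+\psi(p-v)\le2\psi(p)+s\}.
\end{eqnarray*}
The function $\psi$ is finite, convex and $1$-Lipschitz in $t$. The set $M_s(p)$ is closed, convex and symmetric. For $c\ge1$, convexity gives
\begin{equation}\label{scale}
w_a(B(p,cs))\le c\,w_a(B(p,s)),\qquad M_{cs}(p)\subseteq cM_s(p).
\end{equation}
We fix the constants $C_1=2^{n+8}$, $w_0=C_1\omega$ and $\la=2^{-(n+m+5)}$.

\begin{definition}[Nodes and records]
A node is a tuple $\nu=(A,t,r,s)$, where $A$ is a flat, $r\ge1$ and $s\ge16r$ are powers of two, and $t\in r\Z^m$. Its {\em corner} is $p=(A,t)$, its {\em window} is $t+[0,r]^m$, and its {\em accuracy} is $s$. We require
\begin{equation}\label{fat}
w(B(p,s))\ge w_0.
\end{equation}
A {\em record} for $\nu$ is a polytope $\Delta\subset A$ and a number $h$ such that
\begin{equation}\label{record}
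\max_{z\in\Delta}\varphi(z,t)\le h\le\psi(p)+s,\qquad w_a(B(p,s))\le C_1w_a(\Delta)\quad\mbox{for all } a.
\end{equation}
\end{definition}

By (\ref{fat}), (\ref{record}) and Proposition \ref{flat}, $\Delta$ contains an integer point, which we denote by $z_\nu$. Records are produced by two procedures.

\paragraph{Sample.} Compute $\sigma=\min\{\tphi(z,t):z\in A\cap\Z^n\}$ and set $h=\sigma+s/8$. Apply Lemma \ref{span} to
\[
Y=\{z\in A\cap\Z^n:\ \tphi(z,t)\le h\},
\]
with the minimizer as $y_0$, and let $\Delta$ be the convex hull of $y_0$ and the points found. Next, let $Y'$ be the set of $v\in\Lambda_W$ for which there are points $\xi^\pm\in\Z^n\times\Z^m$, projecting to $p\pm v$, with
\[
\tphi(\xi^+)+\tphi(\xi^-)\le2\sigma+2s.
\]
Apply Lemma \ref{span} to $Y'$ with $y_0=0$. Store $(\Delta,h)$, the vectors $v_i$ so obtained, their points $\xi_i^\pm=(z_i^\pm,t_i^\pm)$, and the values $\tphi(\xi_i^\pm)$. The node is then called {\em sampled}.

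\paragraph{Reuse.} This applies to a node with corner $p'$ if some sampled node, with the same $W$ and $s$ and with corner $p$, satisfies
\[
p'-p=\sum_ic_iv_i,\qquad \theta:=\sum_i|c_i|\le\tfrac14 .
\]
Exchanging $\xi_i^+$ and $\xi_i^-$ where necessary, assume $c_i\ge0$. Without any evaluation, return
\[
\Delta'=(1-\theta)\Delta+\sum_ic_iz_i^+,\qquad h'=(1-\theta)h+\sum_ic_i\tphi(\xi_i^+).
\]

In {\em Sample}, each value of $\tphi$ comes with a minimizing $y$. We apply every convex combination to these vectors as well. Thus, for each node, we know $y_\nu\in X_c$ with $\Phi((z_\nu,y_\nu),t)\le h$.

Each new flat $A$ receives an initial accuracy $s_A$. Take an integer point and a lattice basis of $A$ of least norm, and let $Q_A\subset A$ be the corresponding fundamental parallelepiped, dilated by $w_0$. Let $s_A$ be the least power of two that is at least $16K$ and at least the a priori bound $P^{O(1)}(1+\|z\|)$ for $\varphi$ on $Q_A\times[0,K]^m$.

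The method consists of the call
\[
{\tt Explore}\Big(0,\ K,\ \min_{z\in\Z^n}\tphi(z,0)+K,\ \{(\Re^n,s_{\Re^n})\}\Big).
\]

\begin{algorithm}[ht]
\caption{{\tt Explore}$(t,r,U,{\cal A})$}
\begin{algorithmic}[1]
\State Set ${\cal A}'=\emptyset$.
\While{${\cal A}\ne\emptyset$}
\State Remove a pair $(A,s)$ from $\cal A$ and let $\nu=(A,t,r,s)$.
\State Get a record $(\Delta,h)$ by {\em Reuse} if it applies, and by {\em Sample} otherwise.
\If{$h-s-r>U$}
\State\label{st:discard} Discard $A$.
\ElsIf{$w(\Delta)<4w_0$}
\State Choose a (primitive) integer form $a_\nu$ attaining $w(\Delta)$.
\State\label{st:split} For each integer $|i|\le8C_1w_0$, add $(A_i,s_{A_i})$ to $\cal A$, where
\Statex \hspace{2.2cm} $A_i=\{z\in A:\ a_\nu(z-z_\nu)=i\}$.
\ElsIf{$s>16r$}
\State\label{st:halve} Add $(A,s/2)$ to $\cal A$.
\Else
\State\label{st:finish} Add $(A,s/2)$ to ${\cal A}'$.
\EndIf
\EndWhile
\State Among the nodes that reached Step \ref{st:finish}, let $\nu^*$ have the least $h$, say $h^*$.
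\If{$r=1$}
\State Output $t$, $(z_{\nu^*},y_{\nu^*})$ and $h^*$.
\Else
\State Call {\tt Explore}$(t',r/2,h^*+r,{\cal A}')$ for each $t'\in t+\{0,r/2\}^m$.
\EndIf
\end{algorithmic}
\end{algorithm}

The {\em parent} of a node is the node at which its pair was added to a list.

\subsection{Correctness analysis}

\begin{proposition}\label{procs}
{\em Sample} and {\em Reuse} return records. Moreover, if two sampled nodes have the same $W$ and $s$, with corners $p$ (the earlier) and $p'$, then
\begin{equation}\label{sep}
p'-p\notin\la M_s(p).
\end{equation}
\end{proposition}
{\bf Proof}. Write $\psi=\psi(p)$.

\underline{Sample}. By (\ref{scale}) and (\ref{fat}), $B_0=B(p,s/16)$ has lattice width at least $4\omega$. So it contains integer points, and at each of them $\tphi\le\psi+s/16+1\le\psi+s/8$. Hence
\[
\psi\le\sigma\le\psi+s/8,\qquad h\le\psi+s/4,\qquad B_0\cap\Z^n\subseteq Y.
\]
Fix $a$, and contract $B_0$ by the ratio $1/4$ towards a maximizer and towards a minimizer of $a$. Both copies contain integer points, so $w_a(Y)\ge w_a(B_0)/2\ge w_a(B(p,s))/32$. Lemma \ref{span} gives $w_a(Y)\le2^{n+1}w_a(\Delta)$. Therefore
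\begin{equation}\label{strong}
w_a(B(p,s))\le2^{n+6}w_a(\Delta).
\end{equation}

\underline{Reuse}. Let $p'=(A',t')$ and $\gamma^\pm=\sum_ic_i\tphi(\xi_i^\pm)$, so that $\gamma^++\gamma^-\le\theta(2\psi+3s)$. We have $\Delta'\subset A'$ and, by convexity, $\varphi(\cdot,t')\le h'$ on $\Delta'$. For $z'\in A'$, the point $((z',t')+\sum_ic_i\xi_i^-)/(1+\theta)$ projects to $p$. It thus has the form $(z,t)$ with $z\in A$, and
\begin{equation}\label{secant}
(1+\theta)\varphi(z,t)\le\varphi(z',t')+\gamma^-.
\end{equation}
It follows that $\psi(p')\ge(1+\theta)\psi-\gamma^-$. On the other hand,
\[
h'+\gamma^-\le(1-\theta)(\psi+s/4)+\theta(2\psi+3s)\le(1+\theta)\psi+s,
\]
and so $h'\le\psi(p')+s$. If $z'\in B(p',s)$, then $\varphi(z',t')\le h'+s$, and (\ref{secant}) gives $z\in B(p,2s/(1+\theta))$. The map $z'\mapsto z$ is a homothety of ratio $1/(1+\theta)$. By (\ref{scale}) and (\ref{strong}),
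\[
w_a(B(p',s))\le2w_a(B(p,s))\le C_1w_a(\Delta').
\]

\underline{Relation (\ref{sep})}. Let $v\in\frac12M_s(p)\cap\Lambda_W$, and let $\zeta^\pm$ be minimizers in the definition of $\psi(p\pm2v)$. The sets $\frac12\zeta^\pm+\frac12B(p,s)$ lie in the flats of $p\pm v$ and have lattice width at least $\omega$. They provide integer points $\xi^\pm$ with
\[
\tphi(\xi^+)+\tphi(\xi^-)\le\tfrac12(2\psi+s)+(\psi+s)+2\le2\sigma+2s.
\]
So $v\in Y'$. If (\ref{sep}) failed, this would apply to $v=(p'-p)/(2\la)$. Lemma \ref{span} would then give $\theta\le2\la\,2^{n+m}\le1/4$, and the later node would not have been sampled. $\hfill\Box$

\begin{proposition}\label{correct}
The method is well defined and finite, and it outputs the data required in Proposition \ref{reduce}. Furthermore:
\begin{itemize}
\item[(i)] at every node, $|\psi(A,t')-V(t')|\le7s$ for all $t'$ in the window;
\item[(ii)] each call of {\tt Explore} handles $O(1)$ flats, and it handles no pair $(A,s)$ twice;
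\item[(iii)] all accuracies are at most $P^{O(1)}$, and each execution of {\em Sample} uses $\tO(1)$ evaluations.
\end{itemize}
\end{proposition}
{\bf Proof}. We first check (\ref{fat}). For a new flat it holds because $Q_A\subseteq B(p,s_A)$. At Steps \ref{st:halve} and \ref{st:finish} we have $w(B(p,s))\ge w(\Delta)\ge4w_0$. For $t'$ in the window, $B((A,t'),s/2)\supseteq B(p,s/4)$, since $2r\le s/4$. So (\ref{fat}) passes to the children, by (\ref{scale}).

Next we show by induction that, for every $t'$ in the current window,
\begin{equation}\label{U}
V(t')\le U\le V(t')+36r,
\end{equation}
and every integer minimizer of $\varphi(\cdot,t')$ lies in a flat of ${\cal A}\cup{\cal A}'$. Both statements hold initially. A flat discarded at Step \ref{st:discard} has $\psi(A,t')\ge h-s-r>V(t')$, so it contains no minimizer. At Step \ref{st:split}, a minimizer $z\in A$ satisfies
\[
\varphi(z,t)\le\varphi(z_\nu,t')+r\le h+2r.
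\]
Hence $z,z_\nu\in B(p,2s)$ and $|a_\nu(z-z_\nu)|\le2C_1w(\Delta)\le8C_1w_0$, so no minimizer is lost. After the loop, some node with $s=16r$ that reached Step \ref{st:finish} has $\psi(p)\le V(t)$. Thus $V(t)\le h^*\le V(t)+16r$. This gives (\ref{U}) in the subwindows, and the required output when $r=1$.

\underline{Point (i)}. We have $V(t')\le h+r\le\psi(A,t')+s+2r$. Conversely, for a new flat, $\psi(A,t')\le s_A$ and $V\ge0$. Otherwise the parent has the same flat, accuracy $2s$ and window size $\bar r\le s/8$, and it was not discarded. By (\ref{U}), $\psi(A,t')\le V(t')+2s+38\bar r\le V(t')+7s$.

\underline{Point (ii)}. Along a chain of nested calls, the flats form a tree of depth at most $n$, in which each flat has $O(1)$ pairwise disjoint children. For a given flat, the accuracy decreases strictly. This also proves finiteness.

\underline{Point (iii)}. Suppose that $A$ has an integer point and a lattice basis of norm $P^{O(1)}$. Then $s_A$ and $\|z_\nu\|$ are at most $P^{O(1)}$. At a split, $w_{a_\nu}(B(p,s))=O(1)$, while $B(p,s)$ contains a ball of $A$ of radius $P^{-O(1)}$. So $a_\nu$ has coefficients of size $P^{O(1)}$ in that basis, and the flats $A_i$ have the same property as $A$. There are at most $n$ successive splits, which bounds all accuracies. Since $\Phi$ grows linearly in $\|z\|$ and $\Phi(x,t)\ge\max\{0,-t_1,\dots,-t_m\}$, the points defining $Y$ and $Y'$ have norm at most $P^{O(1)}$. Hence {\em Sample} solves $O(1)$ convex integer programs in balls of radius $P^{O(1)}$, and Proposition \ref{convic} applies. $\hfill\Box$

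\subsection{Covering lemmas}

It remains to count the sampled nodes. The first lemma is the standard stability property of Macbeath regions, in our notation.

\begin{lemma}\label{mac}
Let $p'\in p+\frac12M_s(p)$. Then $M_s(p)\subseteq3M_s(p')$ and $M_s(p')\subseteq3M_s(p)$. For every $a$, the widths $w_a(B(p,s))$ and $w_a(B(p',s))$ are within a factor $2$ of each other.
\end{lemma}
{\bf Proof}. Subtracting an affine function on $E_W$ from $\psi$ and $\varphi$ changes none of these sets. So assume $\psi\ge0=\psi(p)$. Write $p'=p+u/2$, where $\psi(p+u)+\psi(p-u)\le s$, and note that $2\psi(p')\le\psi(p+u)$. Consider the identities
\[
p'\pm\tfrac12v=\tfrac12(p\pm v)+\tfrac12(p+u),\qquad p\pm\tfrac23v=\tfrac23(p'\pm v)+\tfrac13(p-u).
\]
They give $\frac12M_s(p)\subseteq M_{3s/2}(p')$ and $\frac23M_s(p')\subseteq M_{4s/3}(p)$, and (\ref{scale}) yields the inclusions. In the same way, if $\zeta^\pm$ are minimizers for $p\pm u$, then
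\[
\tfrac12B(p,s)+\tfrac12\zeta^+\subseteq B(p',s),\qquad \tfrac23B(p',s)+\tfrac13\zeta^-\subseteq B(p,s).
\]
This compares the widths. $\hfill\Box$
\par\medskip

The next lemma is a version for functions of the packing bound for Macbeath regions \cite{AFM}. We give a short proof based on Minty's parametrization of a monotone graph.

\begin{lemma}\label{minty}
Let $T\subset E_W$ be bounded, of dimension at most $d$, and let $D=Co(T-T)$. Suppose that $D\subseteq O(1)M_{\bar s}(p)$ for all $p\in T$. Let $s\le\bar s$ and $\eta=\sqrt{s/\bar s}$. Then $T$ can be partitioned into $O(\eta^{-d})$ parts such that
\[
p'-p\in\la\,(M_s(p)\cap\eta D)\qquad\mbox{for all $p,p'$ in the same part.}
\]
\end{lemma}
{\bf Proof}. Applying (C1) at the beginning, we may assume $2D\subseteq M_{\bar s}(p_0)$ for some $p_0\in T$. Applying it again at the end, it suffices to prove the conclusion with $O(1)$ in place of $\la$.

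Restrict $\psi$ to the affine hull of $T$. By John's theorem, choose coordinates with $\B\subseteq D\subseteq O(1)\B$. Subtract an affine function so that $\psi\ge0=\psi(p_0)$; then $\psi\le\bar s$ on $p_0+2D$. For $p\in T$, let $\xi_p$ be the centroid of
\[
\partial_s\psi(p)=\{\xi:\ \psi(p+v)\ge\psi(p)+\xi^\top v-s\ \mbox{ for all } v\}.
\]
Since $p+\B\subseteq p_0+2D$, this set lies in $2\bar s\B$. Hence $T$ has a partition into $O(\eta^{-d})$ parts, on each of which $p+\xi_p/\bar s$ varies by at most $\eta$.

Let $p$ and $p'=p+v$ be in one part, and let $\kappa$ be the length of the interval $\{\xi^\top v:\xi\in\partial_s\psi(p)\}$. By the Minkowski--Radon inequality for centroids, $\xi_p^\top v$ is at least $\kappa/(d+1)$ below the upper end of this interval. Therefore
\[
\xi_p^\top v\le\psi(p')-\psi(p)+s-\frac\kappa{d+1},\qquad \xi_{p'}^\top v\ge\psi(p')-\psi(p)-s.
\]
Expanding $\|v+(\xi_{p'}-\xi_p)/\bar s\|^2\le\eta^2$, we obtain
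\[
\|v\|^2+\frac{2\kappa}{(d+1)\bar s}\le5\eta^2.
\]
So $v\in3\eta D$ and $\kappa<Cs$, where $C=3(d+1)$.

Now normalize instead so that $\psi\ge0=\psi(p)$. The support function of $\partial_s\psi(p)$ at $v$ is $\inf_{b>0}(\psi(p+bv)+s)/b$ \cite[Section 23]{Rock}. Hence there are $b,b'>0$ with
\[
\frac{\psi(p+bv)+s}b+\frac{\psi(p-b'v)+s}{b'}\le Cs.
\]
This forces $b,b'\ge1/C$. Convexity then gives $\psi(p+v/C)+\psi(p-v/C)\le s$, that is, $v\in CM_s(p)$. $\hfill\Box$
\par\medskip

The hypothesis of Lemma \ref{minty} requires room on both sides of every point, and lattice points near a boundary may lack it. The following lemma shows that most lattice points have such room. It is related to Andrews' bound on the vertices of lattice polytopes \cite{Andrews}. Covers of {\em all} the lattice points of a polyhedron by sets of this kind, with size depending on the number of inequalities, appear in \cite{AH}.

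\begin{lemma}\label{whitney}
Let $Y$ be the set of lattice points of a bounded convex set, with $\dim Y\le d$ and $1\le d\le n+m$, and let $0<\tau\le1$. After at most $\tau|Y|$ points are deleted, $Y$ can be partitioned into $O\big(\tau^{-(d-1)/2}\log^{O(1)}(4/\tau)\big)$ sets $T$ with $T+(T-T)\subseteq Co(Y)$.
\end{lemma}
{\bf Proof}. Let $N_d(\tau)$ be the number of sets needed in the worst case, with $N_d(\tau)=0$ for $\tau\ge1$.

For $d=1$, let $Y=\{0,\dots,b\}$. Keep the endpoints as singletons, and delete the other points within distance $\tau b/2$ of an endpoint. Group the rest by the nearer endpoint and by the dyadic size of the distance from it. Thus $N_1(\tau)=O(\log(4/\tau))$.

Let $d\ge2$ and $\Omega=Co(Y)$, and let $\eta>0$ be small. If $\dim Y<d$ or $w(\Omega)<\omega/\eta$, then $Y$ lies in $O(1/\eta)$ hyperplanes, and $O(\eta^{-1})N_{d-1}(\tau)$ sets suffice.

Otherwise, choose affine coordinates with $\B\subseteq\Omega\subseteq d\B$. Every translate of $\eta\Omega$ contains a lattice point, so the Voronoi cells of the lattice have radius at most $d\eta$. The cells of the points of $Y$ lie in $(1+d\eta)\Omega$. The cells of the points of $Y\cap(1-2\eta)\Omega$ cover $(1-(d+2)\eta)\Omega$. Comparing volumes, at most $C\eta|Y|$ points of $Y$ lie outside $(1-2\eta)\Omega$, where $C$ is a large constant and $\eta\le 1/C$.

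By Dudley's theorem \cite{Dudley}, a convex body of diameter $O(1)$ in $\Re^d$ is contained in a polytope with $O(\eta^{-(d-1)/2})$ facets at Hausdorff distance at most $\eta$. So there is such a polytope $Q$ with $(1-2\eta)\Omega\subseteq Q\subseteq(1-\eta)\Omega$. Partition $Y\setminus Q$ according to the first violated facet inequality, and treat each part recursively with tolerance $\tau/(C\eta)$. This deletes at most $\tau|Y|$ points.

As for $Y\cap Q$, any subset of $(1-\rho)\Omega$ of diameter at most $\rho$ has the required property. The shell $(1-\rho)\Omega\setminus(1-2\rho)\Omega$ is covered by $O(\rho^{1-d})$ such sets, because its $\rho$-neighborhood has volume $O(\rho)$. Taking $\rho=\eta,2\eta,4\eta,\dots$ covers $Q$ with $O(\eta^{1-d})$ sets. Altogether,
\[
N_d(\tau)=O\Big(\eta^{-1}N_{d-1}(\tau)+\eta^{1-d}+\eta^{-(d-1)/2}N_d\big(\tau/(C\eta)\big)\Big).
\]
For $\tau\ge C^{-4}$, take $\eta=\tau/C$ to get $N_d(\tau)=O(1)$. For smaller $\tau$, take $\eta=\sqrt\tau$. By induction on $d$, the quantity $\bar N(\tau)=\tau^{(d-1)/2}N_d(\tau)$ satisfies
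\[
\bar N(\tau)=O\big(\log^{O(1)}(4/\tau)+\bar N(\sqrt\tau/C)\big).
\]
Since $\sqrt\tau/C\ge\tau^{3/4}$, this recursion has depth $O(\log\log(4/\tau))$, and the bound follows. $\hfill\Box$

\subsection{Complexity analysis}

Consider a sampled node whose flat has codimension $n'$. The chain of its ancestors, ending with the node itself, passes through $n'+1$ flats. We call the corresponding portions of the chain {\em levels}, numbered $n',n'-1,\dots,0$ from the root. The first node of a level is its {\em entry}, and the last is its {\em exit}. Let $s_k$ and $r_k$ be the accuracy and the window size of the exit of level $k$, and put $r_k=K$ for $k>n'$. The entry of level $k$ has window size $r_{k+1}$, and
\[
r_k=\min\{r_{k+1},s_k/16\}.
\]
By Proposition \ref{correct}(iii), there are $\tO(1)$ possible {\em profiles} $(n',s_0,\dots,s_{n'})$. We fix one, and consider only entries and exits of sampled nodes with this profile.

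Let $G$ be a set of nodes whose flats have the same direction $W$. Let $[G]\subset E_W$ be the union of the sets $\{A\}\times(t+[0,r]^m)$ over its nodes. Put
\[
D(G)=Co([G]-[G]),\qquad \mu(G)=|D(G)\cap\Lambda_W|,\qquad \dim G=\dim D(G),
\]
and let $\ell(G)$ be the diameter of the union of its windows.

\begin{definition}[Groups]
A group of level $k$ is a set $G$ of entries of level $k$, with parallel flats, such that on $[G]$ the function $(A,t)\mapsto V(t)$ is within $O(r_{k+1})$ of an affine function.
\end{definition}

A single entry is a group, since $V$ is $1$-Lipschitz. The next two propositions turn a group into groups of the following level. We apply them at most $n+1$ times in succession, so the implied constants remain $O(1)$.

\begin{proposition}\label{refine}
Let $G$ be a group of level $k$ with $\dim G\le d\le n+m$. Let $0<\tau\le1$ and $\eta=\sqrt{r_k/r_{k+1}}$. After at most $\tau\mu(G)/r_{k+1}^m$ nodes are deleted from $G$, the level $k$ exits of the remaining nodes can be partitioned into
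\[
O\big(\eta^{-d}\,\tau^{-(d-1)/2}\log^{O(1)}(4/\tau)\big)
\]
sets $H$. If $k=0$, these are singletons. If $k\ge1$, each $H$ has a node with corner $p_H$ such that
\[
[H]\subseteq p_H+\tfrac12M_{s_k}(p_H),\qquad \ell(H)=O(\eta\,\ell(G)),\qquad \sum_H\mu(H)=O(\mu(G)).
\]
If $G$ is a single node, no deletion is needed and $O(\eta^{-d})$ sets suffice.
\end{proposition}
{\bf Proof}. Write $r=r_{k+1}$, $s=s_k$ and $\bar s=\max\{s,16r\}$, so that $\eta^2=s/\bar s$. For each node of $G$, the method handles a node with the same flat and window and with accuracy $\bar s$. By Proposition \ref{correct}(i) and the definition of a group, there is an affine function $\chi$ with $|\psi-\chi|=O(\bar s)$ on $[G]$. By convexity, $\psi\le\chi+O(\bar s)$ on $Co([G])$.

Let $Y$ consist of the points $(A,t)\in\Lambda_W$ with $t\in r\Z^m$ that lie in the convex hull of the corners of $G$. Adding the vectors of $\{0,\dots,r-1\}^m$ to their $t$ components gives $r^m|Y|$ distinct points of $\Lambda_W\cap Co([G])$. Thus $|Y|\le\mu(G)/r^m$. Apply Lemma \ref{whitney} to $Y$, and delete the nodes whose corners are deleted. (For a single node, skip this step.)

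Let $T$ be the set of nodes of $G$ with corners in one of the resulting sets. If $p$ is a corner of $T$ and $v$ is a difference of two such corners, then $p\pm v\in Co([G])$. Hence
\[
\psi(p+v)+\psi(p-v)-2\psi(p)=O(\bar s).
\]
Passing from corners to arbitrary points of $[T]$ changes the left side by at most $6r$. By (\ref{scale}), Lemma \ref{minty} applies to $[T]$. Doing this for all $T$ partitions the exits into the stated number of parts. Within each part, any two corners satisfy
\[
p'-p\in\la R(p),\qquad\mbox{where } R(p)=M_s(p)\cap\eta D(G).
\]
If $k=0$, the exits are sampled nodes, so (\ref{sep}) shows that each part has at most one element.

If $k\ge1$, we regroup the exits in order to control $\mu$. Choose a maximal family of exit corners $p_H$ such that the sets $p_H+\la R(p_H)$ are pairwise disjoint. It has at most one member in each part. For any exit corner $p$, the set $p+\la R(p)$ meets some $p_H+\la R(p_H)$. Assign the exit to that $H$, with each $p_H$ assigned to its own set. Applying Lemma \ref{mac} twice at a common point gives $R(p)\subseteq9R(p_H)$, and so $p\in p_H+10\la R(p_H)$.

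The cube $\{0\}\times[-r_k,r_k]^m$ lies in $\frac18M_s(p_H)$, because $\psi$ is $1$-Lipschitz in $t$ and $s\ge16r_k$. It also lies in $\eta D(G)$. As $\la\le1/32$, we get
\[
[H]\subseteq p_H+\tfrac12M_s(p_H),\qquad D(H)\subseteq2R(p_H)\subseteq2\eta D(G).
\]
This bounds $\ell(H)$. By (C2), it also gives $\mu(H)=O(|(p_H+\la R(p_H))\cap\Lambda_W|)$. The sets on the right are disjoint and lie in one translate of $2D(G)$. Using (C2) again, we obtain $\sum_H\mu(H)=O(\mu(G))$. $\hfill\Box$

\begin{proposition}\label{split}
Let $k\ge1$ and let $H$ be one of the sets in Proposition \ref{refine}.
\begin{itemize}
\item[(i)] The entries of level $k-1$ with parents in $H$ can be partitioned into $O(1)$ groups $G'$, with $\dim G'\le\dim H+1$, $\ell(G')\le\ell(H)$ and $\mu(G')=O(\mu(H))$.
\item[(ii)] If all nodes of $H$ have the same flat, these entries can also be partitioned into $O(\ell(H)/r_k)$ groups $G''$, each with a single flat, such that $\sum\mu(G'')=O(\mu(H))$.
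\end{itemize}
\end{proposition}
{\bf Proof}. Write $s=s_k$.

\underline{Point (i)}. Each $\nu\in H$ is split along a form $a_\nu$. By (\ref{record}) and Lemma \ref{mac}, $w_{a_\nu}(B(p_H,s))\le8C_1w_0$. By (\ref{fat}), the norm $a\mapsto w_a(B(p_H,s))$ is at least $w_0$ on all nonzero integer forms. Hence, by (C2), only $O(1)$ different forms occur. Fix one of them, $a$, and let $G'$ consist of the corresponding entries. Their flats have direction $W'=\ker a$. The projection $\pi:E_{W'}\to E_W$ has a one-dimensional kernel and maps $[G']$ into $[H]$. This bounds $\dim G'$ and $\ell(G')$.

Let $\chi$ be an affine minorant of $\psi$ that is exact at $p_H$. Then $0\le\psi-\chi\le s$ on $p_H+M_s(p_H)$. If $r_k<r_{k+1}$, then $s=16r_k$, and Proposition \ref{correct}(i) gives $|V-\chi|=O(r_k)$ on $[H]$. If $r_k=r_{k+1}$, the affine function of the group $G$ has this property. In both cases, composing with $\pi$ shows that $G'$ is a group.

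Measure lengths along the fibers of $\pi$ by $a$. Distinct points of $\Lambda_{W'}$ in one fiber are at distance at least one. Each point of $[G']$ is within $O(1)$, along its fiber, of the image of some $(z_\nu,t')$, with $\nu\in H$ and $t'$ in the window of $\nu$. At these points $\varphi-\chi\le3s$, and the same holds at their convex combinations. A combination that projects to $p\in Co([H])$ therefore has its $z$ component in $B(p,3s)$. By (\ref{scale}) and Lemma \ref{mac}, $w_a(B(p,3s))=O(1)$. So all fibers of $Co([G'])$ have length $O(1)$.

The same is true of $D(G')$. Indeed, for points $x_1,\dots,x_4$ of $Co([G'])$,
\[
(x_1-x_2)-(x_3-x_4)=2\Big(\frac{x_1+x_4}2-\frac{x_2+x_3}2\Big).
\]
Since $\pi$ maps $D(G')\cap\Lambda_{W'}$ into $D(H)\cap\Lambda_W$, we conclude that $\mu(G')=O(\mu(H))$.

\underline{Point (ii)}. Partition each $G'$ according to the flat. Suppose that two of its flats are at distance $i$, as measured by $a$. Then $D(G')$ contains a vector with $a$ component $i$ and $t$ component of norm at most $\ell(H)$. Multiplied by $r_k/\ell(H)\le1$, this vector lies in the same fiber as a point of $\{0\}\times[-r_k,r_k]^m\subseteq D(G')$. Hence $i=O(\ell(H)/r_k)$, which bounds the number of flats.

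Finally, translate each $D(G'')$ by a corner of $G''$. These translates are disjoint, because they lie over different flats. They are contained in one translate of $2D(G')$, so (C2) gives $\sum\mu(G'')=O(\mu(G'))$. $\hfill\Box$
\par\medskip

Let $\cal S$ be the set of sampled nodes with the fixed profile, assumed nonempty. By Proposition \ref{correct}(ii), $|{\cal S}|=O(K^m)$. Classify the nodes of $\cal S$ by powers of two $b_0,\dots,b_{n'}$, where the entry of level $k$ of the node has between $b_k$ and $2b_k$ descendants in $\cal S$ (a node counts as its own descendant). The largest class ${\cal S}'$ satisfies $|{\cal S}|=\tO(|{\cal S}'|)$. Let ${\cal E}_k$ be the set of level $k$ entries of the nodes of ${\cal S}'$, and define their density
\[
\tau_k=|{\cal E}_k|\,(r_{k+1}/K)^m.
\]
By Proposition \ref{correct}(ii), each window has $O(1)$ entries, and each entry of level $k$ has $O(r_{k+1}^m)$ descendants in $\cal S$. Therefore
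\begin{equation}\label{dens}
b_k|{\cal E}_k|\le|{\cal S}|,\qquad \tau_k=O(1),\qquad 1/\tau_k=\tO(K^m/|{\cal S}|).
\end{equation}

The following proposition gives one bound for each level $j$. Flats are counted separately down to level $j$, and jointly with their parallels below it.

\begin{proposition}\label{count}
For $0\le j\le n'$, let $i=\min\{j+m-1,n'\}$ and $d_k=m+\max\{0,j-k\}$. Then
\begin{equation}\label{key}
|{\cal S}|=\tO\left(K^m\,\tau_i\,\Big(\frac{r_1\cdots r_j}{r_{j+1}\cdots r_{j+m}}\Big)^{1/2}\prod_{k=0}^{i-1}\tau_k^{-(d_k-1)/2}\right).
\end{equation}
\end{proposition}
{\bf Proof}. We work only with ancestors of ${\cal S}'$. Start with the $\tau_i(K/r_{i+1})^m$ elements of ${\cal E}_i$, each taken as a group. Their values of $\mu$ add up to $O(K^m)$. For $k=i,i-1,\dots,0$, apply Proposition \ref{refine} to every group. Then pass to the next level by Proposition \ref{split}(ii) if $k>j$, and by Proposition \ref{split}(i) if $1\le k\le j$. The groups of level $k$ have dimension at most $d_k$, and their values of $\mu$ still add up to $O(K^m)$.

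At level $i$ nothing is deleted. At level $k<i$, use $\tau=c\,\tau_k|{\cal S}'|/|{\cal S}|$, where $c>0$ is a small constant. The number of deleted entries is
\[
O\big(\tau(K/r_{k+1})^m\big)=O\big(c\,|{\cal E}_k|\,|{\cal S}'|/|{\cal S}|\big),
\]
with an implied constant independent of $c$. Each has at most $2b_k$ descendants in $\cal S$. By (\ref{dens}), only $O(c|{\cal S}'|)$ nodes of ${\cal S}'$ are lost. For $c$ small enough, at least half of ${\cal S}'$ survives all levels, and the survivors end up in singletons.

We count these singletons. The factors $\eta^{-d}$ of Proposition \ref{refine} multiply to
\[
\prod_{k=0}^i(r_{k+1}/r_k)^{d_k/2}\le r_{i+1}^{m/2}(r_1\cdots r_j)^{1/2},
\]
since $r_0\ge1$. The factors involving $\tau$ give the product in (\ref{key}), up to $\tO(1)$. The sets $H$ of level $k$ have $\ell(H)=O(\sqrt{r_{i+1}r_k})$. So Proposition \ref{split} contributes a factor $O\big(\prod_{k=j+1}^i(r_{i+1}/r_k)^{1/2}\big)$. Multiply these three factors by $\tau_i(K/r_{i+1})^m$. The result is (\ref{key}), because
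\[
r_{j+1}\cdots r_i\,r_{i+1}^{\,m-(i-j)}=r_{j+1}\cdots r_{j+m}
\]
both when $i=j+m-1$ and when $i=n'$. $\hfill\Box$

\begin{theorem}\label{th:upper}
Let Assumption \ref{ass} hold. The method computes an $\eps$-front of problem (\ref{prob}), and it evaluates the functions only at points of $X\cap{\cal Z}$. The number of evaluations is
\[
\tO\big(\eps^{-(1-2^{-n-1})}\big)\quad\mbox{if } q=2,\qquad\quad \tO\big(\eps^{-(m-\delta/(3m^2))}\big)\quad\mbox{if } q\ge3.
\]
\end{theorem}
{\bf Proof}. By Propositions \ref{reduce} and \ref{correct}, it suffices to bound $|{\cal S}|$ for each profile. Recall that $K=\Theta(1/\eps)$. We prove the bounds with $n'$ in place of $n$. This is enough, since $\delta$ is decreasing in $n$, and we drop the prime.

\underline{Case $q=2$}. Here $i=j$, and (\ref{key}) reads
\[
|{\cal S}|=\tO\Big(K\,\tau_j\,\Big(\frac{r_1\cdots r_j}{r_{j+1}}\Big)^{1/2}\prod_{k<j}\tau_k^{-(j-k)/2}\Big),\qquad j=0,\dots,n.
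\]
Take the geometric mean of these bounds with weights $\theta_j=2^{-j-1}$ for $j<n$ and $\theta_n=2^{-n}$. Note that $\sum_{j\ge k}\theta_j=2^{-k}$. For $1\le k\le n$, the exponent of $r_k$ in the mean is $\frac12(2^{-k}-\theta_{k-1})=0$. The exponent of $r_{n+1}=K$ is $-2^{-n-1}$. The exponent of $\tau_n$ is $2^{-n}$, and for $k<n$ that of $\tau_k$ is
\[
\theta_k-\frac12\sum_{j>k}(j-k)\theta_j=2^{-k-1}-\frac12\sum_{l=k+1}^n2^{-l}=2^{-n-1}>0.
\]
Since $\tau_k=O(1)$, we obtain $|{\cal S}|=\tO(K^{1-2^{-n-1}})$.

\underline{Case $q\ge3$}. Put $J=K^m/|{\cal S}|=\Omega(1)$ and $\Pi_j=r_1\cdots r_j$, with $\Pi_0=1$. As $m\ge2$,
\[
2+\sum_{k<i}(d_k-1)\le2+(j+m-1)(m-1)+j^2\le(j+m)^2.
\]
Squaring (\ref{key}) and using (\ref{dens}), we get
\[
\Pi_{j+m}=\tO\big(J^{(j+m)^2}\,\Pi_j^2\big),\qquad j=0,\dots,n.
\]
The choices $j=0,m,\dots,\alpha m$ give
\[
K^{m-\beta}\,\Pi_n=\Pi_{(\alpha+1)m}=\tO(J^{e}),\qquad e=m^2\sum_{l=0}^\alpha2^{\alpha-l}(l+1)^2.
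\]
The choice $j=n$ gives $K^m=\tO(J^{(\alpha+2)^2m^2}\,\Pi_n)$. Moreover,
\[
e+(\alpha+2)^2m^2\le2^\alpha m^2\sum_{l\ge0}2^{-l}(l+1)^2=12\cdot2^\alpha m^2.
\]
Eliminating $\Pi_n$ yields $K^{2m-\beta}=\tO(J^{12\cdot2^\alpha m^2})$. By (\ref{delta}), this means $K^{\delta/(3m^2)}=\tO(J)$, which is the claim. $\hfill\Box$

\section{Conclusions}

For two objectives, Theorems \ref{th:lower} and \ref{th:upper} determine the evaluation complexity of convex mixed integer Pareto fronts up to logarithmic factors. The exponent is $1-2^{-n-1}$ for any positive number of continuous variables. Derivatives, randomization and relaxation of integrality do not lower it, and nonlinear constraints do not raise it. For every $q$, the bounds identify the rate $2^{-n/(q-1)}$ at which the exponent approaches $q-1$.

The exact exponent for $q\ge3$ remains open. The example after Theorem \ref{th:lower} shows that it is not always $m-\delta$. When $n_c<m$, and in particular for pure integer problems, the upper bounds hold but we have not shown that they are sharp. Finally, the hidden constants and powers of the logarithm grow quickly with the dimensions, and the method has not been tested numerically.

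\end{document}
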